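\documentclass[11pt]{article}

\usepackage{fullpage,times,url,natbib}
\usepackage{amsthm,amsfonts,amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ocal}{\mathcal{O}}
\newcommand{\Pcal}{\mathcal{P}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\Kcal}{\mathcal{K}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\secref}[1]{Sec.~\ref{#1}}
\renewcommand{\eqref}[1]{Eq.~(\ref{#1})}
\newcommand{\lemref}[1]{Lemma~\ref{#1}}
\newcommand{\thmref}[1]{Thm.~\ref{#1}}
\newcommand{\propref}[1]{Proposition~\ref{#1}}

\title{Stretched-Exponential Mixing Time of Noisy Gradient Descent\\ for Multi-Dimensional Deep Linear Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

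\begin{document}

\maketitle

\begin{abstract}
Gradient descent can need $\exp(\Omega(k))$ iterations to train a depth-$k$ linear network with scalar layers. Two natural remedies are to use larger layers and to add noise to the updates. We show that together they create a new obstacle. Noisy gradient descent with weight decay discretizes a diffusion whose equilibrium is the Bayesian posterior. For input and output dimension $n\geq 2$, width $m$, and a Gaussian prior at the Xavier scale, we prove that a posterior which fits the target concentrates on points where the Hessian has norm $\exp(\tilde{\Omega}(\sqrt{kn/m}))$, although minimizers with Hessian norm at most $k$ exist. For square layers this is $\exp(\tilde{\Omega}(\sqrt{k}))$, even when the dimension is much larger than the depth, and the exponent $1/2$ is tight in every fixed dimension. Consequently, for every step size, noisy gradient descent and its Metropolis-adjusted variants need $\exp(\tilde{\Omega}(\sqrt{kn/m}))$ iterations to mix.
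\end{abstract}

\section{Introduction}

A basic question about deep learning is how the cost of running a gradient method grows with the number of layers. Linear networks are the simplest model in which it can be asked. They lead to objectives of the form
\begin{equation}\label{eq:obj}
F(W_1,\ldots,W_k)~:=~f(W_k\cdots W_1)~,
\end{equation}
which have no spurious local minima when $f$ is convex and differentiable and no layer is a bottleneck \citep{laurent2018deep}.

\citet{shamir2019exponential} showed that this benign landscape is compatible with very slow convergence: with scalar layers and standard random initializations, gradient descent takes $\exp(\Omega(k))$ iterations. Among the possible ways around this bound, he pointed to layers of dimension larger than one, and to random noise in the updates. The role of the dimension has since been studied in detail. Polynomial time is achievable when the width exceeds the depth by a factor which depends on the data \citep{du2019width}, or with orthogonal initialization and enough width \citep{hu2020provable}, or with a specially designed initialization \citep{wu2019global}. For Gaussian initialization and width at most $k^{1-\Omega(1)}$, a superpolynomial lower bound persists \citep{hu2020provable}. These lower bounds come from vanishing gradients.

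Noise is an appealing remedy for vanishing gradients, since it moves the iterates where the gradient does not. Moreover, gradient descent with Gaussian noise and weight decay discretizes the Langevin diffusion, which converges from every starting point to a Gibbs distribution. This gives a standard route to global guarantees \citep{raginsky2017nonconvex}. The same distribution is the Bayesian posterior, which makes the algorithm a basic tool for Bayesian neural networks \citep{welling2011bayesian}. Positive results for Langevin dynamics on deep networks are known at large width \citep{tsipory2026global,tiwary2026width}. One may also expect the Gibbs distribution to be a comfortable place for a gradient method, since a flat minimum occupies more volume than a sharp one \citep{hochreiter1997flat}. Deep linear networks do have flat minima, with curvature linear in the depth \citep{mulayoff2020unique}, and gradient flow finds comparably flat ones in some settings \citep{marion2024deep}. Arbitrarily sharp minima exist as well \citep{dinh2017sharp}, but they are usually produced by an artificial rescaling, which a Gaussian prior penalizes.

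In this paper, we show that extremely sharp minima are in fact the typical ones. Consider a network with input and output dimension $n\geq 2$ and hidden width $m\geq n$, with noise and weight decay balanced at the Xavier scale. We prove that almost all of the low-loss mass of the Gibbs distribution lies on points with curvature
\[
\exp\left(\tilde{\Omega}\left(\sqrt{kn/m}\right)\right).
\]
For square layers this is $\exp(\tilde{\Omega}(\sqrt{k}))$, and the dimension enters only through logarithms. We deduce that no step size lets noisy gradient descent approach the Gibbs distribution in polynomial time, and that Metropolis-adjusted Langevin and Hamiltonian samplers barely move even when started from an exact sample. In contrast to the lower bounds based on vanishing gradients at a Gaussian initialization, ours remains superpolynomial when the network is far wider than it is deep, for all $m$ up to $kn$ divided by logarithmic factors. The ratio $kn/m$ is the effective depth which \citet{hanin2023bayesian} found to govern the \emph{predictions} of Bayesian linear networks. Here it controls their \emph{weights}, and through them the cost of computation.

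The proof studies a random walk on positive definite matrices, conditioned on its endpoint. The description of Bayesian linear networks by such a walk is known \citep{aitchison2020bigger}. So is the fact that long Brownian bridges on a fixed hyperbolic or noncompact symmetric space wander to a distance of the order of the square root of their length \citep{bougerol1999brownian,anker2002infinite}, and this is the origin of our exponent. Our main technical contribution is a non-asymptotic estimate of this kind for Wishart steps, which holds for every endpoint and is uniform in the dimension. In particular, it applies when the dimension is much larger than the number of steps.

We should be clear about the scope of these results. They bound the time needed to reach or explore the equilibrium distribution. They do not bound the first time at which the loss is small, which can be much shorter than the mixing time \citep{zhang2017hitting}, and we do not settle that question here. They do show that a polynomial-time guarantee for noisy gradient descent on these networks cannot come from closeness to the Gibbs distribution. It has to concern a transient phase, or an effect of the finite step size.

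Finally, the results reverse the usual role of the dimension. In the scalar case, the difficulty is that the product cannot go around zero, and extra dimensions offer a way to do so. The mechanism studied here needs at least two dimensions, and for a fixed width our bound grows with $n$.

\section{Preliminaries}

\textbf{Notation.} $\norm{\cdot}$ is the Euclidean norm of a vector or the spectral norm of a matrix, and $\norm{\cdot}_F$ is the Frobenius norm. For a matrix $B$ with $n$ columns, $\sigma_n(B)$ is its $n$-th singular value and $\kappa(B)=\norm{B}/\sigma_n(B)$. For a vector $y$, $e^y$ is the diagonal matrix with entries $e^{y_j}$. The symbols $c,C$ and the $\Ocal(\cdot)$ notation refer to positive absolute constants, which may change between occurrences. $\tilde{\Omega}(\cdot)$ also hides powers of the logarithm $L$ defined below.

\textbf{The Network.} The parameter vector is $\theta=(W_1,\ldots,W_k)$, where $W_1\in\reals^{m\times n}$, $W_k\in\reals^{n\times m}$, the other layers are $m\times m$, and $m\geq n\geq 2$. We write
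\[
W=W_k\cdots W_1~,\qquad B_i=W_i\cdots W_1~,\qquad A_i=W_k\cdots W_{i+1}~,
\]
with empty products equal to the identity.

\textbf{Noisy Gradient Descent.} Given a step size $\eta$, weight decay $\gamma$ and inverse temperature $\beta$, all positive, the algorithm iterates
\begin{equation}\label{eq:ngd}
\theta_{t+1}=\theta_t-\eta\left(\nabla F(\theta_t)+\gamma\theta_t\right)+\sqrt{2\eta/\beta}\,\xi_t~,
\end{equation}
where the $\xi_t$ are independent standard Gaussian vectors. The associated Gibbs distribution is
\[
\pi(d\theta)\propto e^{-U(\theta)}d\theta~,\qquad U(\theta)=\beta F(\theta)+\frac{\norm{\theta}^2}{2v}~,\qquad v=\frac{1}{\beta\gamma}~.
\]
It is the posterior for the prior with independent $\mathcal{N}(0,v)$ weights. The Xavier scale is $v=1/m$, and we allow any $v\leq 1/n$. Our bounds are stated in terms of
\[
D=knv~,\qquad M=\max\{k,m,1/v,\beta\}~,\qquad L=\log M~.
\]
At the Xavier scale, $D=kn/m$.

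\textbf{Adjusted Samplers.} Let $H(\theta,p)=U(\theta)+\norm{p}^2/2$. A leapfrog step of size $h$ maps $(\theta,p)$ to
\[
\theta'=\theta+hp-\tfrac{h^2}{2}\nabla U(\theta)~,\qquad p'=p-\tfrac{h}{2}\left(\nabla U(\theta)+\nabla U(\theta')\right).
\]
An iteration of Hamiltonian Monte Carlo \citep{neal2011mcmc} draws a standard Gaussian $p$, takes a fixed number of leapfrog steps, and accepts the result with probability $\min\{1,e^{H_{\mathrm{start}}-H_{\mathrm{end}}}\}$. We include a divergence check with threshold $\Delta\geq 0$: the proposal is also rejected if an intermediate value of $H$ exceeds $\max\{H_{\mathrm{start}},H_{\mathrm{end}}\}+\Delta$. This rule is symmetric under time reversal, so the chain preserves $\pi$. With a single leapfrog step the check is vacuous, and we obtain the Metropolis-adjusted Langevin algorithm (MALA), whose proposal is \eqref{eq:ngd} with $h=\sqrt{2\eta/\beta}$.

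\section{Stretched-Exponential Mixing Time for Noisy Gradient Descent}\label{sec:main}

\subsection{Typical Minima Are Sharp}

Our first result holds for every loss and every temperature. It says that some hidden representation of a typical network is badly conditioned, unless the last one has already exploded or vanished exponentially.

\begin{theorem}\label{thm:cond}
There is an absolute constant $c_\star\in(0,\frac12]$ such that the following holds for every measurable $f:\reals^{n\times n}\to[0,\infty)$ and every $1\leq x\leq c_\star\sqrt{D}/L^{3/2}$. Under $\pi$, the probability that
\[
\max_{i<k}\kappa(B_i)\leq e^x\qquad\text{and}\qquad 2^{-k/4}\leq\sigma_n(B_{k-1})\leq\norm{B_{k-1}}\leq 2^{k/4}
\]
is at most $\exp(-c_\star n^2D/x^2)$.
\end{theorem}

All proofs appear in \secref{sec:proofs}. To see why the theorem should hold, view the logarithms of the singular values of $B_i$ as $n$ particles, with the layer index as time. Each particle receives a kick of variance about $v$ per layer, and the particles repel one another. The loss can force them to come together at the last layer, but it has no further influence on what they do in between. They therefore behave like $n$ non-colliding bridges, which spread over a distance of order $\sqrt{knv}$. No single layer needs to be large for this to happen, so weight decay does not prevent it.

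To turn this into a statement about curvature, we use the squared loss. The next assumption includes the target $Y=-I$ from the experiments of \citet{shamir2019exponential}.

\begin{assumption}\label{assump:main}
$f(W)=\frac12\norm{W-Y}_F^2$, where the singular values of $Y$ lie in $[\frac12,1]$. Moreover, $\beta\geq 1$ and $D\geq CL^5$ for a sufficiently large absolute constant $C$.
\end{assumption}

Define
\[
\Lambda=\exp\left(c_\star\sqrt{D}/L^{3/2}\right)~,\qquad S(\theta)=\max_{1\leq i\leq k}\norm{A_i}^2\norm{B_{i-1}}^2~.
\]
We take $C$ large enough that $\Lambda\geq M^{400}$. Since $F$ is quadratic in $W_i$, with Hessian $A_i^\top A_i\otimes B_{i-1}B_{i-1}^\top$, we have $\norm{\nabla^2F(\theta)}\geq S(\theta)$.

\begin{theorem}\label{thm:sharp}
Under Assumption \ref{assump:main},
\[
\pi\left(F\leq\tfrac{1}{32}~\text{ and }~S<\Lambda\right)~\leq~M^{-n^2}~.
\]
\end{theorem}

For comparison, $Y$ can be factored into layers of norm at most $1$, and the Hessian at such a factorization has norm at most $k$. Gradient descent with step size $\eta$ is linearly stable at a minimizer only if the Hessian norm there is at most $2/\eta$. Hence the low-loss points whose curvature is compatible with a step size $\eta>2/\Lambda$ have negligible posterior mass.

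\subsection{Lower Bounds for Every Step Size}

From here on, let $\epsilon=\pi(F>\frac{1}{32})$ be the probability that the posterior fails to fit the target. By \lemref{lem:tail} below, $\epsilon\leq e^{-\beta/128}$ whenever $\beta\geq C(km/v+km^2L)$, so a polynomially large $\beta$ makes it negligible.

\begin{assumption}\label{assump:init}
At the initial point $\theta_0$, every product $W_j\cdots W_i$ of consecutive layers has norm at most $M^2$.
\end{assumption}

Identity and orthogonal initializations satisfy this assumption. Xavier initialization, and near-identity initialization with entrywise variance at most $1/(mk)$, satisfy it with probability $1-\Ocal(1/M)$. This follows from $\E\norm{W_j\cdots W_i}_F^2=\Ocal(m)$, Markov's inequality and a union bound.

\begin{theorem}\label{thm:ngd}
Under Assumptions \ref{assump:main} and \ref{assump:init}, for every step size $\eta>0$ and every $t\leq\Lambda^{1/20}$, the total variation distance between $\pi$ and the $t$-th iterate of \eqref{eq:ngd} is at least $1-\epsilon-1/M$. The same holds if updates may be rejected by an arbitrary rule, and in particular for MALA.
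\end{theorem}

The reason is that $\pi$ lives on a set which is extremely thin in some directions. If the injected noise is larger than this thickness, the iterates miss the set. If it is smaller, they do not get far from the initialization. A better initialization does not resolve this conflict, as the next result shows.

\begin{theorem}\label{thm:frozen}
Under Assumption \ref{assump:main}, run Hamiltonian Monte Carlo from $\theta_0\sim\pi$, with any step size and trajectory length, for at most $\Lambda^{1/20}$ leapfrog steps in total. With probability at least $1-\epsilon-1/M-e^{\Delta}\Lambda^{-1/20}$, all iterates are within distance $\Lambda^{-1/20}$ of $\theta_0$. For MALA this holds with $\Delta=0$.
\end{theorem}

\subsection{A Nearly Matching Upper Bound}

For square networks of any fixed dimension, the dependence on the depth in \thmref{thm:sharp} is correct up to the logarithmic factors in the exponent. We have not tried to optimize the dependence on $n$ here.

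\begin{theorem}\label{thm:upper}
Under Assumption \ref{assump:main}, if $m=n$, then for an absolute constant $C$,
\[
\pi\left(F\leq\tfrac1{32}~\text{ and }~S>\exp\left(Cn^4L^{3/2}\sqrt{D}\right)\right)~\leq~M^{-n^2}~.
\]
\end{theorem}

\section{Proofs}\label{sec:proofs}

The hypotheses of each result force $M$ to exceed a large absolute constant, and we use this freely. We also use the following bound, which is proved by expanding the product. If all products of consecutive factors among $X_1,\ldots,X_\tau$ have norm at most $Q$, where $Q\geq 1$, and $\norm{E_i}\leq\zeta$ for all $i$, then
\begin{equation}\label{eq:perturb}
\norm{(X_\tau+E_\tau)\cdots(X_1+E_1)-X_\tau\cdots X_1}~\leq~Q\left((1+Q\zeta)^\tau-1\right).
\end{equation}

\subsection{Proof of \thmref{thm:cond}}

Let $\Pcal$ be the set of positive definite $n\times n$ matrices, and $\Pcal_1$ the subset with determinant one. Equip $\Pcal_1$ with the Riemannian metric $\tr((P^{-1}dP)^2)$ and its volume $\bar\mu$. Its dimension is $N=n(n+1)/2-1\in[n^2/2,n^2]$. Writing $P=e^s\bar P$ with $s\in\reals$ and $\bar P\in\Pcal_1$, put $d\mu=d\bar\mu\,ds$. Then $d\mu=c_n\det(P)^{-(n+1)/2}dP$ with $|\log c_n|=\Ocal(n^2)$, and $\mu$ is invariant under $P\mapsto G^\top PG$ for every invertible $G$. We will derive the theorem from the following statement.

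\begin{proposition}\label{prop:bridge}
There is an absolute constant $c>0$ with the following property. Let $a\geq n/4$, and suppose $K,a,n\leq M$. Fix $P_0=I$ and $P_K\in\Pcal_1$, and let $(P_1,\ldots,P_{K-1})$ have density proportional to
\begin{equation}\label{eq:bridge}
\exp\Big(-a\sum_{i=1}^K\tr(P_{i-1}^{-1}P_i)\Big)
\end{equation}
with respect to $\mu^{\otimes(K-1)}$. Then for $1\leq x\leq c\sqrt{Kn/a}/L^{3/2}$,
\[
\Pr\Big(\max_{i\leq K}\kappa(P_i)\leq e^x\Big)~\leq~\exp\left(-\frac{c\,n^3K}{ax^2}\right).
\]
\end{proposition}

We first rewrite \eqref{eq:bridge} in terms of a random walk without drift. We then bound from above the weight of the well-conditioned paths, and from below the weight of all paths.

\subsubsection{A Triangular Random Walk}

Let $\psi$ be the digamma function, and define $\alpha$ by $\psi(\alpha)=\log a$. The standard bounds $\alpha-\frac12<e^{\psi(\alpha)}<\alpha$ give $a<\alpha<a+\frac12\leq 2a$. Let $T$ be a random upper triangular matrix with independent entries, such that $T_{jj}>0$, $T_{jj}^2$ is Gamma distributed with shape $\alpha$ and rate $a$, and the entries above the diagonal are $\mathcal{N}(0,\frac1{2a})$. Its density is
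\[
f_T(T)~\propto~e^{-a\norm{T}_F^2}\prod_jT_{jj}^{2\alpha-1}~.
\]
We record some elementary properties. We have $\E\log T_{jj}=0$ and $\mathrm{Var}(\log T_{jj})=\psi'(\alpha)/4=\Ocal(1/a)$. By Jensen's inequality, $1\leq\E T_{jj}\leq\sqrt{\alpha/a}\leq 1+\frac{1}{4a}$. Each entry is $2a$-strongly log-concave, and hence sub-Gaussian around its mean with variance proxy $\frac1{2a}$. By Stirling's formula, the density of $T_{jj}$ is at most $C\sqrt a$ everywhere, and at least $ce^{-Cau^2}$ at the point $e^u$ when $|u|\leq 1$.

Every $P\in\Pcal$ equals $R^\top R$ for a unique upper triangular $R$ with positive diagonal. Let $\mathbf{d}(P)=(\log R_{jj}^2)_j$, and let $\rho\in\reals^n$ have entries $\rho_j=(n+1-2j)/4$. In these coordinates, $d\mu=2^nc_n\prod_jR_{jj}^{-j}dR$. Comparing exponents shows that $T^\top T$ has density $p(P)e^{-\rho\cdot\mathbf{d}(P)}$ with respect to $\mu$, where
\[
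p(P)=\mathrm{const}\cdot\det(P)^{\alpha+(n-1)/4}e^{-a\,\tr P}~.
\]
This fixes the constant. Let $T_1,\ldots,T_K$ be independent copies of $T$, and $R_i=T_i\cdots T_1$. The diagonal of a product of triangular matrices is the product of the diagonals. So by the invariance of $\mu$, the sequence $(R_i^\top R_i)_{i\leq K}$ has density
\[
e^{-\rho\cdot\mathbf{d}(P_K)}\prod_{i=1}^Kp(P_{i-1}^{-1}P_i)~.
\]
The determinants in this product telescope. Therefore, conditioned on its endpoint, the sequence has the law in \eqref{eq:bridge}.

By orthogonal invariance we may assume that $P_K=e^\ell$, where $\ell_1\geq\cdots\geq\ell_n$ sum to zero. We may also assume $\ell_1-\ell_n\leq x$, since otherwise the event in \propref{prop:bridge} is empty. Its probability equals $Z_x/Z$, where
\[
Z=\int\prod_{i=1}^Kp(P_{i-1}^{-1}P_i)\,d\mu(P_1)\cdots d\mu(P_{K-1})~,
\]
and $Z_x$ is the same integral restricted to $\max_i\kappa(P_i)\leq e^x$.

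\subsubsection{The Weight of Well-Conditioned Paths}

Call a function of a symmetric matrix \emph{invariant} if it depends only on the eigenvalues. Let $\Scal$ be the Euclidean space of symmetric trace-zero matrices with the Frobenius norm. For $\lambda\in\reals^n$ with $\sum_j\lambda_j=0$, the spherical function is
\[
\phi_\lambda(P)=\int_{O(n)}e^{(\mathrm{i}\lambda-\rho)\cdot\mathbf{d}(O^\top PO)}\,dO~.
\]
We use the following classical facts; see \citet[Chapters II and IV]{helgason1984groups} and \citet[Chapter XIV]{faraut1994analysis}.
\begin{itemize}
\item The transform $\hat u(\lambda)=\int u\,\phi_{-\lambda}\,d\bar\mu$ extends to an isometry from the invariant functions in $L^2(\bar\mu)$ to $L^2(\nu)$. It takes convolutions to products, and its inverse is $u=\int\hat u(\lambda)\phi_\lambda\,d\nu(\lambda)$.
\item $d\nu=\prod_{i<j}\tanh(\pi|\lambda_i-\lambda_j|)\,d\nu_0$, where $\nu_0$ is the image of $(2\pi)^{-N}$ times Lebesgue measure on $\Scal$ under the eigenvalue map. This is the Gindikin--Karpelevich formula, with the constant determined by the short-time asymptotics of the heat kernel. In particular, $\nu\leq\nu_0$.
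\item $|\phi_\lambda|\leq\phi_0$, $\phi_\lambda(I)=1$, and the Laplace--Beltrami operator $\Delta_{\Pcal}$ of $\Pcal_1$ satisfies $\Delta_{\Pcal}\phi_\lambda=-(\norm{\lambda}^2+\norm{\rho}^2)\phi_\lambda$.
\item For $X\in\Scal$ with eigenvalues $y_1>\cdots>y_n$, put $y_{ij}=(y_i-y_j)/2$, $\delta=\prod_{i<j}\sinh y_{ij}$ and $\delta_0=\prod_{i<j}y_{ij}$. In the coordinates $P=e^X$ we have $d\bar\mu=J\,dX$, where $J=\delta/\delta_0$. On invariant functions, $\Delta_{\Pcal}$ acts as $\delta^{-1}\mathrm{div}_y(\delta\nabla_y)$, and the Euclidean Laplacian $\Delta_{\Scal}$ acts as $\delta_0^{-1}\mathrm{div}_y(\delta_0\nabla_y)$.
\end{itemize}
To get constants which do not deteriorate with $n$, we compare $\Pcal_1$ with the flat space $\Scal$.

\begin{lemma}\label{lem:flat}
For all $X\in\Scal$ and $t>0$,
\[
\int e^{-t\norm{\lambda}^2}|\phi_\lambda(e^X)|^2d\nu(\lambda)\leq\frac{(4\pi t)^{-N/2}}{J(X)}\qquad\text{and}\qquad\phi_0(e^X)^2\leq\frac{4^Ne^{\norm{X}_F^2/6}}{J(X)}~.
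\]
\end{lemma}
\begin{proof}
For distinct $i,j,l$, the three cyclic shifts of $\coth y_{ij}\coth y_{il}$ sum to $1$, and those of $1/(y_{ij}y_{il})$ sum to $0$. Since $\norm{\rho}^2=n(n^2-1)/48$, differentiation gives
\[
\frac{\Delta_y\delta^{1/2}}{\delta^{1/2}}=\norm{\rho}^2-\frac18\sum_{i<j}\frac{1}{\sinh^2y_{ij}}~,\qquad\frac{\Delta_y\delta_0^{1/2}}{\delta_0^{1/2}}=-\frac18\sum_{i<j}\frac1{y_{ij}^2}~.
\]
Hence the map $u\mapsto\tilde u(X)=J(X)^{1/2}u(e^X)$, which is unitary between the invariant $L^2$ spaces, takes $\Delta_{\Pcal}+\norm{\rho}^2$ to $\Delta_{\Scal}-w$, where
\[
w=\frac18\sum_{i<j}\left(\frac1{y_{ij}^2}-\frac1{\sinh^2y_{ij}}\right)~\in~\left[0,\frac{n^2}{48}\right].
\]
The identity extends to repeated eigenvalues by continuity. It extends to the semigroups because smooth compactly supported invariant functions form a core for both operators.

As $w\geq0$, the Feynman--Kac formula bounds the kernel of $e^{t(\Delta_{\Scal}-w)}$ by $(4\pi t)^{-N/2}$. So for smooth compactly supported invariant $u\geq0$,
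\[
\int e^{-t\norm{\lambda}^2}|\hat u|^2d\nu=\langle\tilde u,e^{t(\Delta_{\Scal}-w)}\tilde u\rangle\leq(4\pi t)^{-N/2}\left(\int uJ^{-1/2}d\bar\mu\right)^2.
\]
Let $u\,d\bar\mu$ tend to the uniform probability measure on the orthogonal conjugates of $e^X$. Fatou's lemma gives the first claim.

For the second, the function $G=J^{1/2}\phi_0$ is positive, $G(0)=1$, and $\Delta_{\Scal}G=wG$. Thus $G$ is subharmonic, and its mean $\bar G(r)$ over the sphere of radius $r$ is nondecreasing. Integrating $(r^{N-1}\bar G')'\leq\frac{n^2}{48}r^{N-1}\bar G$ gives $\bar G'\leq\frac{n^2}{48N}r\bar G\leq\frac{r}{24}\bar G$, so $\bar G(r)\leq e^{r^2/48}$. Now $G(X)$ is at most the mean of $G$ over the ball of radius $\norm{X}_F$ around $X$. This is at most $2^N$ times its mean over the ball of radius $2\norm{X}_F$ around $0$, so $G(X)\leq2^Ne^{\norm{X}_F^2/12}$.
\end{proof}

For $P\in\Pcal_1$ let $\bar p(P)=\int p(e^sP)ds$, and let $\Kcal$ be the convolution operator $(\Kcal u)(P)=\int\bar p(Q^{-1}P)u(Q)d\bar\mu(Q)$. Let $\omega(\lambda)$ be the modulus of the transform of $\bar p$. Since $p$ is invariant and $\phi_\lambda$ is unchanged by scaling,
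\[
\omega(\lambda)=\Big|\E\prod_jT_{jj}^{2\mathrm{i}\lambda_j}\Big|=\prod_j\frac{|\Gamma(\alpha+\mathrm{i}\lambda_j)|}{\Gamma(\alpha)}~\leq~1~.
\]
Define $\Psi_q(P)=\int\omega^{2q}|\phi_\lambda(P)|^2d\nu$. By inversion and Cauchy--Schwarz, every invariant $u\in L^2(\bar\mu)$ satisfies
\begin{equation}\label{eq:pointwise}
|(\Kcal^{q'}u)(P)|\leq\Psi_q(P)^{1/2}\norm{u}_{L^2}\qquad\text{for all }q'\geq q~.
\end{equation}

\begin{lemma}\label{lem:psi}
For an absolute constant $C$, if $q\geq Cx^2a/n$, $X\in\Scal$ and $\norm{X}\leq x$, then $\Psi_q(e^X)\leq(Ca/q)^{N/2}/J(X)$.
\end{lemma}
\begin{proof}
By the product formula for the Gamma function,
\[
-\log\frac{|\Gamma(\alpha+\mathrm{i}y)|^2}{\Gamma(\alpha)^2}=\sum_{r\geq0}\log\left(1+\frac{y^2}{(\alpha+r)^2}\right)\geq\int_{\max\{\alpha,|y|\}}^\infty\frac{y^2}{2u^2}du=\frac12\min\left\{\frac{y^2}{\alpha},|y|\right\}.
\]
On the set $\norm{\lambda}_\infty\leq\alpha$ we thus have $\omega^{2q}\leq e^{-q\norm{\lambda}^2/(2\alpha)}$. The first part of \lemref{lem:flat} bounds the contribution of this set as required.

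On its complement, $\omega^{2q}\leq e^{-q\alpha/4}\omega^q$. Let $\zeta=\sqrt{qn/\alpha}$. For large $C$ we have $\zeta\leq q/4$, so $\frac q4\min\{y^2/\alpha,|y|\}\geq\zeta|y|-n$, and $\omega^q\leq e^{n^2-\zeta\norm{\lambda}_1}$. Let $\mathcal{B}$ be the unit ball of the nuclear norm in $\Scal$. Using $\nu\leq\nu_0$,
\[
\int\omega^q\,d\nu~\leq~e^{n^2}\,\zeta^{-N}N!\,\mathrm{vol}(\mathcal{B})~.
\]
Urysohn's inequality \citep[Chapter 1]{pisier1989volume} bounds $\mathrm{vol}(\mathcal{B})$ by the volume of the Euclidean ball whose radius is the spherical average of the support function of $\mathcal{B}$. That function is at most the spectral norm. A standard Gaussian element of $\Scal$ has expected spectral norm $\Ocal(\sqrt n)$, so the radius is $\Ocal(\sqrt{n/N})$. Hence $\mathrm{vol}(\mathcal{B})\leq(C\sqrt n/N)^N$, and $\int\omega^qd\nu\leq(Ca/q)^{N/2}$. By the second part of \lemref{lem:flat}, the complement contributes at most
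\[
e^{-q\alpha/4}\cdot4^Ne^{nx^2/6}\,(Ca/q)^{N/2}/J(X)~.
\]
Finally, $\alpha\geq a\geq n/4$ and the assumption on $q$ give $q\alpha/4\geq nx^2/6$.
\end{proof}

\begin{lemma}\label{lem:confined}
Under the conditions of \propref{prop:bridge},
\[
Z_x~\leq~\exp\left(-\rho\cdot\ell+Cn^2L-\frac{c'n^3K}{ax^2}\right),
\]
where $C,c'>0$ are absolute constants which do not depend on the constant $c$ in the proposition.
\end{lemma}
\begin{proof}
As a function of $s$, $p(e^s\bar P)/\bar p(\bar P)$ is the density of the logarithm of a Gamma variable with shape $n(\alpha+\frac{n-1}4)$. By Stirling's formula it is at most the square root of the shape, which is at most $2M$. Apply this bound to the last factor in $Z_x$, and integrate out the scalar parts of $P_{K-1},\ldots,P_1$ in turn. This gives $Z_x\leq2M\bar Z_x$, where $\bar Z_x$ is defined like $Z_x$ with $\bar p$ and $\bar\mu$ in place of $p$ and $\mu$.

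Let $E=\{e^X:X\in\Scal,\norm{X}\leq x\}$, which contains all $P\in\Pcal_1$ with $\kappa(P)\leq e^x$. Let $q=\lceil C_1x^2a/n\rceil$. The relevant $X$ lie in a Euclidean ball of radius $x\sqrt n$. So by \eqref{eq:pointwise} and \lemref{lem:psi}, the operator norm of $1_E\Kcal^q$ on invariant functions satisfies
\[
\norm{1_E\Kcal^q}^2\leq\int_E\Psi_q\,d\bar\mu\leq\left(\frac{Ca}{q}\right)^{N/2}\left(\frac{2\pi e\,x^2n}{N}\right)^{N/2}\leq e^{-N}~,
\]
provided $C_1$ is a large enough constant. Put $r=\lfloor K/q\rfloor-2$. The upper bound on $x$ gives $r\geq K/(2q)$. Keep only the constraints at times $2q,3q,\ldots,(r+1)q$. Since $\norm{\Kcal^{q-1}\bar p}_{L^2}^2=\Psi_q(I)$, we get
\[
\bar Z_x\leq\left(\Kcal^{K-(r+1)q}(1_E\Kcal^q)^r\Kcal^{q-1}\bar p\right)(e^\ell)\leq\Psi_q(e^\ell)^{1/2}\,e^{-Nr/2}\,\Psi_q(I)^{1/2}~.
\]
Apply \lemref{lem:psi} to the two outer factors. The inequality $\sinh(y)/y\geq e^y/(1+2y)$ shows that $J^{-1/2}\leq e^{-\rho\cdot\ell}(1+x)^{n^2}$ at the endpoint, and the lemma follows.
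\end{proof}

\subsubsection{The Weight of All Paths}

The transform of $\bar p$ is complex, so the inversion formula does not easily bound $Z$ from below. Instead, we steer the triangular walk along an explicit route. Its diagonal entries are split into more and more groups of very different magnitudes, which suppresses the noise between groups, and each group is periodically returned to a diagonal matrix. The next lemma gives the cost of one such return.

\begin{lemma}\label{lem:segment}
There is an absolute constant $c_0>0$ such that the following holds. Let $1\leq b\leq n$ and $1\leq g\leq M$, with $b=1$ or $g=1$. Let $\tau\leq\max\{1,c_0ag^2/b\}$ be a positive integer, and let $y\in\reals^b$ satisfy $\norm{y}_\infty\leq c_0\min\{g,\tau\}$. Let $T_1,\ldots,T_\tau$ be independent copies of a $b\times b$ diagonal block of $T$, and $\Pi_i=T_i\cdots T_1$. Then with probability at least $\exp(-Cb^2L-Cab\norm{y}_\infty^2/\tau)$,
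\[
\max_{i\leq\tau}\norm{\Pi_i^{\pm1}}\leq e^g\qquad\text{and}\qquad\norm{e^{-y}\Pi_\tau-I}\leq M^{-10}~.
\]
\end{lemma}
\begin{proof}
Let $\tau_0$ be a large absolute constant. If $\tau\leq\tau_0$, it suffices that each $T_i$ is within $M^{-13}$ of $e^{y/\tau}$ entrywise. The lower bounds on the densities of the entries show that this has the required probability. So assume $\tau>\tau_0$.

For an upper triangular $H$, let $T_i(H)$ be obtained from $T_i$ by multiplying each diagonal entry by $e^{H_{jj}/\tau}$ and adding $H_{jl}/\tau$ to each entry above the diagonal. Define $\Pi_i(H)$ accordingly. We claim that with probability at least $1/2$, there is an $H$ with
\begin{equation}\label{eq:shift}
\Pi_\tau(H)=e^y~,\qquad\norm{H}\leq C\left(\sqrt{\tau b/a}+\norm{y}_\infty\right),
\end{equation}
such that the matrices $T_i(H')$ satisfy the conclusion of the lemma whenever $\norm{H'-H}\leq M^{-11}$.

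If $b=1$, Kolmogorov's inequality gives $\max_i|\log\Pi_i|\leq C\sqrt{\tau/a}\leq g/4$ with probability at least $1/2$. The claim then holds with $H=y-\log\Pi_\tau$.

If $g=1$, consider the martingale $\Pi_i/(\E T_{11})^i$, stopped when its norm first exceeds $2$. Tested against two fixed unit vectors, its increments are conditionally sub-Gaussian with variance proxy $\Ocal(1/a)$. Also, $(\E T_{11})^\tau=1+\Ocal(\tau/a)$. By the maximal Azuma inequality and a union bound over two $\frac14$-nets of size $9^b$, with probability at least $1/2$,
\[
\max_i\norm{\Pi_i-I}~\leq~\zeta:=C\sqrt{\tau b/a}~\leq~C\sqrt{c_0}~.
\]
On this event, all products of consecutive $T_i$ are within $3\zeta$ of $I$. By \eqref{eq:perturb}, for $\norm{H}\leq1$ all products of consecutive $T_i(H)$ are within $\Ocal(\zeta+\norm{H})$ of $I$. The product rule now shows that the derivative of $H\mapsto\Pi_\tau(H)$ differs from the identity map by $\Ocal(\zeta+\norm{H})$, as an operator for the spectral norm. Hence $H\mapsto H-\Pi_\tau(H)+e^y$ is $\frac12$-Lipschitz on a ball of constant radius. For small $c_0$, it has a fixed point with $\norm{H}\leq2\norm{\Pi_\tau-e^y}$, which proves the claim.

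Cover the ball in \eqref{eq:shift} by $M^{Cb^2}$ balls of radius $M^{-11}$ with centers in it. For some deterministic center $H_0$, the matrices $T_i(H_0)$ satisfy the conclusion with probability at least $M^{-Cb^2}/2$. It remains to remove the shift. If $\varphi$ is the density of $\log T_{jj}$ and $|s|\leq0.1$, then
\[
\int\frac{\varphi(u)^2}{\varphi(u+s)}du=\left(1-(e^{2s}-1)^2\right)^{-\alpha}\leq e^{Cas^2}~.
\]
For a Gaussian entry the same integral equals $e^{2as^2}$. The entries of $H_0/\tau$ are at most $0.1$ in absolute value if $\tau_0$ is large and $c_0$ is small. By Cauchy--Schwarz, the unshifted matrices therefore satisfy the conclusion with probability at least $(M^{-Cb^2}/2)^2\exp(-Ca\norm{H_0}_F^2/\tau)$. Use $\norm{H_0}_F^2\leq b\norm{H_0}^2$ and \eqref{eq:shift} to finish.
\end{proof}

\begin{lemma}\label{lem:steer}
Under the conditions of \propref{prop:bridge}, with $K'=K-1$,
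\[
\Pr\left(\norm{e^{-\ell/2}T_{K'}\cdots T_1-I}\leq M^{-7}\right)~\geq~\exp(-Cn^2L^3)~.
\]
\end{lemma}
\begin{proof}
\emph{The route.} Let $c_1=c_0/640$, and let $s^*$ be the largest integer with $4^{s^*}\leq c_1Kn/(aL)$. Then $s^*=\Ocal(L)$, and $2^{s^*}\geq2x$ if the constant in the proposition is small enough. For $0\leq s\leq s^*$, put
\[
b_s=\lceil n/2^s\rceil~,\qquad g_s=\max\{1,2^s/n\}~,\qquad t_s=4^{s-s^*}K'~.
\]
Note that $n\leq2^sb_s/g_s\leq2n$. The level-$s$ partition divides $\{1,\ldots,n\}$ into consecutive blocks of size $b_s$, the last possibly smaller. Let $\chi_s\in\reals^n$ be constant on these blocks, zero on the last one, and drop by $40g_sL$ from each block to the next. Then $\norm{\chi_s}_\infty\leq40L2^s$. For $0\leq t\leq K'$, define
\[
z(t)=\frac{t\ell}{2K'}+\sum_{s=1}^{s^*}w_s(t)\chi_s~,\qquad w_s(t)=\min\left\{1,\frac{t}{t_s},\frac{K'-t}{t_s}\right\}.
\]
Each $z(t)$ has nonincreasing entries, $z(0)=0$ and $z(K')=\ell/2$.

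The \emph{level} of step $t$ is the largest $s$ with $w_s(t-1)=w_s(t)=1$, or $0$ if there is none. The steps of level $s$ form at most two intervals, of total length $\Ocal(4^saL/n)$. At such a step $w_1,\ldots,w_s$ do not change, so
\[
\norm{z(t)-z(t-1)}_\infty~\leq~\frac{x}{K'}+\sum_{r>s}\frac{40L2^r}{t_r}~\leq~\sigma_s:=\frac{160c_1n}{a2^s}~.
\]
Cut each of these intervals into segments of length $\tau_s=\max\{1,\lfloor c_0ag_s^2/b_s\rfloor\}$, the last possibly shorter. Our choice of $c_1$ ensures that $\sigma_s\leq c_0$ and $\sigma_s\tau_s\leq c_0g_s$.

\emph{The event and its probability.} For each segment $(t,t+\tau]$ of level $s$, and each block of the level-$s$ partition, require the conclusion of \lemref{lem:segment} for the corresponding diagonal blocks of $T_{t+1},\ldots,T_{t+\tau}$. Here $g=g_s$, and $y$ is the restriction of $z(t+\tau)-z(t)$ to the block. Require also that all remaining entries of all the $T_i$ are at most $M$ in absolute value, which has probability at least $1/2$. These events concern disjoint sets of entries, so they are independent.

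A segment of level $s$ and length $\tau$ contributes $\Ocal(nb_sL+an\sigma_s^2\tau)$ to the negative log-probability. All segments of level $s$ together contribute
\[
\Ocal\left(\left(1+\frac{4^saL}{n}\cdot\frac{b_s}{ag_s^2}\right)nb_sL~+~an\sigma_s^2\cdot\frac{4^saL}{n}\right)~=~\Ocal(n^2L^2)~.
\]
Summing over the levels, the event has probability at least $\exp(-Cn^2L^3)$.

\emph{The product on this event.} Fix a segment $(t,t+\tau]$ of level $s$, and conjugate each of its matrices by $G\mapsto e^{-z(t)}Ge^{z(t)}$. This does not increase the absolute value of any entry of an upper triangular matrix, so it increases spectral norms by a factor of at most $\sqrt n$. It multiplies entries between different blocks by at most $M^{-40g_s}$. After conjugation, the block diagonal parts thus have consecutive products of norm at most $ne^{2g_s}\leq M^{3g_s}$, and the remaining parts have norm at most $M^{2-40g_s}$. By \eqref{eq:perturb},
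\[
\norm{e^{-z(t+\tau)}T_{t+\tau}\cdots T_{t+1}e^{z(t)}-I}~\leq~\sqrt n\,M^{-10}+M^{-20}~\leq~M^{-9}~.
\]
There are at most $M$ segments, and the product of the matrices $e^{-z(t+\tau)}T_{t+\tau}\cdots T_{t+1}e^{z(t)}$ telescopes to $e^{-\ell/2}T_{K'}\cdots T_1$.
\end{proof}

\begin{lemma}\label{lem:total}
Under the conditions of \propref{prop:bridge}, $Z\geq\exp(-\rho\cdot\ell-Cn^2L^3)$.
\end{lemma}
\begin{proof}
Let $V=e^{-\ell/2}T_K\cdots T_2$, so that $e^{-\ell/2}R_K=VT_1$. Conditioning on $V$, the Lebesgue density of $VT_1$ at $I$ is
\begin{equation}\label{eq:density}
\E\left[\Phi(V^{-1})\right],\qquad\text{where}\quad\Phi(T)=f_T(T)\prod_jT_{jj}^{n+1-j}~.
\end{equation}
We have $\Phi(V^{-1})\geq e^{-Cn^2}$ when $\norm{V-I}\leq M^{-7}$. So by \lemref{lem:steer}, \eqref{eq:density} is at least $\exp(-Cn^2L^3)$.

On the other hand, $R_K^\top R_K$ has density $Ze^{-\rho\cdot\ell}$ at $e^\ell$ with respect to $\mu$. Left multiplication by $e^{\ell/2}$ scales the measure $\prod_jR_{jj}^{-j}dR$ by $\prod_je^{(n+1-2j)\ell_j/2}=e^{2\rho\cdot\ell}$. Hence \eqref{eq:density} equals $2^nc_nZe^{\rho\cdot\ell}$.
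\end{proof}

\subsubsection{Putting Everything Together}

By Lemmas \ref{lem:confined} and \ref{lem:total}, $Z_x/Z\leq\exp(Cn^2L^3-c'n^3K/(ax^2))$. If $x\leq c\sqrt{Kn/a}/L^{3/2}$ with $c$ small enough, the first term in the exponent is at most half the second in absolute value. This proves \propref{prop:bridge}.

To prove the theorem, let $K=k-1$ and $P_i=B_i^\top B_i$. Under the prior, given the earlier layers, the rows of $B_i$ are independent $\mathcal{N}(0,vP_{i-1})$ vectors. So $(P_i)_{i\leq K}$ is a Markov chain with Wishart transitions, whose density with respect to $\mu$ is proportional to
\[
\det(P_{i-1}^{-1}P_i)^{m/2}\exp\left(-\tr(P_{i-1}^{-1}P_i)/(2v)\right).
\]
Given $W_1,\ldots,W_K$, the law of $W$ depends only on $P_K$. Passing from the prior to $\pi$ therefore reweights the chain by a function of $P_K$, and leaves its conditional law given $P_K$ unchanged. The determinants telescope in this conditional law. Put $\varrho=\det(P_K)^{1/(nK)}$ and replace $P_i$ by $\varrho^{-i}P_i$, which preserves condition numbers. The result has the law in \eqref{eq:bridge} with $a=\varrho/(2v)$.

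The second condition in the theorem depends only on $P_K$, and it implies $\varrho\in[\frac12,2]$. In that case $n/4\leq a\leq1/v\leq M$ and $Kn/a\geq D/2$. Applying \propref{prop:bridge} with $2x$ in place of $x$, and averaging over $P_K$, completes the proof.

\subsection{Proof of \thmref{thm:sharp}}

We need a crude bound on the energy.

\begin{lemma}\label{lem:tail}
Under Assumption \ref{assump:main}, $\pi(U>u)\leq\exp(-u/2+km/v+12km^2L)$ for all $u$. In particular, $\pi(U>M^4)\leq e^{-M^3}$.
\end{lemma}
\begin{proof}
We have $\pi(U>u)\leq e^{-u/2}\int e^{-U/2}/\int e^{-U}$. There are at most $km^2$ parameters and $v\leq\frac12$, so dropping $\beta F$ gives $\int e^{-U/2}\leq e^{km^2}$. Take a factorization of $Y$ into layers of norm at most $1$. On the cube of side $M^{-10}$ around it, $\norm{\theta}^2\leq2km$, and $\beta F\leq1$ by \eqref{eq:perturb}. Hence $\int e^{-U}\geq\exp(-1-km/v-10km^2L)$.
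\end{proof}

Suppose that $F\leq\frac1{32}$, $S<\Lambda$ and $U\leq M^4$. Then $\norm{W-Y}\leq\frac14$, so $\sigma_n(W)\geq\frac14$. Also, $\norm{W_i}\leq\norm{\theta}\leq M^2$ for all $i$. From $W=A_iW_iB_{i-1}$ we get $\frac14\leq M^2\norm{A_i}\sigma_n(B_{i-1})$, and hence
\[
\kappa(B_{i-1})~\leq~4M^2\norm{A_i}\norm{B_{i-1}}~\leq~4M^2\sqrt\Lambda~\leq~\Lambda\qquad(i\leq k).
\]
Since $A_k=I$, the singular values of $B_{k-1}$ lie in $[1/(4M^2),\sqrt\Lambda]$. This interval is contained in $[2^{-k/4},2^{k/4}]$, because $\log\Lambda\leq\sqrt k$. Thus the event of \thmref{thm:cond} occurs with $x=\log\Lambda$, and its probability is at most $\exp(-n^2L^3/c_\star)\leq M^{-2n^2}$. Adding $\pi(U>M^4)$ gives the theorem.

\subsection{Proofs of \thmref{thm:ngd} and \thmref{thm:frozen}}

For $s>0$, let $\Tcal_s=\{\theta:\beta F(\theta)\leq M^4,~\beta S(\theta)\geq s^2\}$. These sets are thin in the following sense.

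\begin{lemma}\label{lem:thin}
For every $\theta$ and $h>0$, if $\xi$ is a standard Gaussian vector, then $\Pr(\theta+h\xi\in\Tcal_s)\leq M^4/(hs)$.
\end{lemma}
\begin{proof}
Fix $i$ and condition on the noise in all other layers, which determines $A_i$ and $B_{i-1}$. Suppose that $\sqrt\beta\norm{A_i}\norm{B_{i-1}}\geq s$. Let $u$ be a top left singular vector of $A_i$, and $u'$ a top right singular vector of $B_{i-1}$. Then $\sqrt\beta\,u^\top(W-Y)u'$ is Gaussian with standard deviation at least $hs$. On $\Tcal_s$ its absolute value is at most $\sqrt2M^2$, which has probability at most $2M^2/(hs)$. Now take a union bound over $i$.
\end{proof}

Put $G=\Lambda^{1/20}\geq M^{20}$ and $\Tcal=\Tcal_{G^{10}}$. By \thmref{thm:sharp}, \lemref{lem:tail} and $\beta\geq1$,
\begin{equation}\label{eq:mass}
\pi(\Tcal)\geq1-\epsilon-2M^{-4}~.
\end{equation}

\begin{proof}[Proof of \thmref{thm:ngd}]
With $h=\sqrt{2\eta/\beta}$, the proposed update is $\theta_t-\frac{h^2}2\nabla U(\theta_t)+h\xi_t$. By \eqref{eq:mass}, it suffices to show that the first $G$ iterates avoid $\Tcal$ with probability at least $1-1/G$.

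By \eqref{eq:perturb}, on the ball of radius $M^{-4}$ around $\theta_0$, all products of consecutive layers have norm at most $2M^2$. So this ball is disjoint from $\Tcal$, and $\norm{\nabla U}\leq M^{10}$ on it.

If $h\geq G^{-5}$, then by \lemref{lem:thin} the probability that any of the first $G$ proposals lies in $\Tcal$ is at most $G\cdot M^4G^{-5}\leq1/G$.

If $h<G^{-5}$, then by Markov's inequality, the first $G$ noise vectors all have norm at most $G^2$ with probability at least $1-1/G$. In that case, each step taken from within the ball has length at most $2G^{-3}$, so the iterates remain in the ball.
\end{proof}

\begin{proof}[Proof of \thmref{thm:frozen}]
Let $\varpi\propto e^{-H}$ be the stationary density of $z=(\theta,p)$, and let $z'=(\theta',p')$ be the result of one leapfrog step. Define the measure $\mathcal{Q}(dz)=\min\{\varpi(z),\varpi(z')\}dz$. The map $z\mapsto(\theta',-p')$ is a volume-preserving involution, so it preserves $\mathcal{Q}$. Under $\varpi$ and given $\theta$, the point $\theta'$ is Gaussian with covariance $h^2I$. By \lemref{lem:thin},
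\begin{equation}\label{eq:Q}
\mathcal{Q}(\theta\in\Tcal_s)=\mathcal{Q}(\theta'\in\Tcal_s)\leq M^4/(hs)~.
\end{equation}
Consider one iteration, with leapfrog states $z_0,\ldots,z_r$. Since the chain is stationary, $z_0$ has density $\varpi$. Accepted trajectories thus have density $\min\{\varpi(z_0),\varpi(z_r)\}$ on the set where the divergence check is passed. On that set, this density is at most $e^\Delta\varpi(z_j)$ for every $j$. By volume preservation, for every $j<r$ and every measurable set $\mathcal{A}$,
\begin{equation}\label{eq:accept}
\Pr(\text{the iteration is accepted and }z_j\in\mathcal{A})\leq e^\Delta\mathcal{Q}(\mathcal{A})~.
\end{equation}

Suppose first that $h\geq G^{-7}$. By \eqref{eq:Q} and \eqref{eq:accept}, the probability that some iteration starts in $\Tcal$ and is accepted is at most $e^\Delta G\cdot M^4G^{-3}\leq e^\Delta/G$. Outside this event, a chain started in $\Tcal$ does not move at all, and \eqref{eq:mass} gives the claim.

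Suppose now that $h<G^{-7}$, and let $s=G^3/h$. Let $\mathcal{A}$ be the set where $\theta\in\Tcal_s$, or $U(\theta)>M^4$, or $\norm{p}>G^2$. By \eqref{eq:Q}, \lemref{lem:tail} and Markov's inequality, $\mathcal{Q}(\mathcal{A})\leq3M^4/G^3$. Outside $\mathcal{A}$,
\[
\norm{\nabla U}\leq\sqrt{k\cdot\beta S\cdot2\beta F}+\norm{\theta}/v\leq M^4s~,
\]
so $\norm{\theta'-\theta}\leq hG^2+h^2M^4s\leq2G^{-3}$. By \eqref{eq:accept}, with probability at least $1-e^\Delta/G$, no leapfrog step of an accepted trajectory starts in $\mathcal{A}$. The total displacement is then at most $2G^{-2}\leq1/G$.
\end{proof}

\subsection{Proof of \thmref{thm:upper}}

When $m=n$, the last layer is also a step of the Wishart chain, so we take $K=k$. Under the prior, the orthogonal factor in the polar decomposition of $W$ is independent of $(P_i)_{i\leq k}$. Hence, under $\pi$ and given $W$, the rescaled chain has the law in \eqref{eq:bridge}. Fix $W$ with $f(W)\leq\frac1{32}$. Its singular values lie in $[\frac14,\frac54]$, so $\varrho\in[\frac12,2]$ and $\ell_1-\ell_n\leq4$.

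Represent the chain by the triangular walk, conditioned on $R_k=e^{\ell/2}$. As in the proof of \lemref{lem:total}, this conditioning reweights the law of $(T_2,\ldots,T_k)$ by $\Phi(V^{-1})/\E[\Phi(V^{-1})]$. The function $\Phi$ attains its maximum where all $T_{jj}=\Ocal(1)$, so $\Phi\leq e^{Cn^2L}$. Together with the lower bound on \eqref{eq:density}, this bounds the weight by $\exp(Cn^2L^3)$.

Let $u=C'n^2L^3$ with $C'$ large, and $\zeta=C'(\sqrt{ku/a}+u)$. The variables $\log T_{jj}$ are centered and sub-exponential, with variance and scale parameters $\Ocal(1/a)$. By Bernstein's inequality and a union bound, the following hold with probability at least $1-e^{-u}$ before conditioning: all sums of $\log(T_i)_{jj}$ over intervals of $i\geq2$ are at most $\zeta$ in absolute value, and all off-diagonal entries of $T_2,\ldots,T_k$ are at most $e^\zeta$ in absolute value. After conditioning, they hold with probability at least $1-M^{-n^2}$.

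On this event, each entry of $T_k\cdots T_{i+1}$, for $i\geq1$, is a sum of at most $(2k)^n$ terms. Each term is a product of at most $n$ runs of diagonal entries and at most $n-1$ off-diagonal entries. So the entries are at most $e^{Cn\zeta}$ in absolute value, while the determinant is at least $e^{-n\zeta}$. By Cramer's rule, $R_i=(T_k\cdots T_{i+1})^{-1}e^{\ell/2}$ and its inverse have norm at most $e^{Cn^2\zeta}$. The matrices $B_i$ and $\varrho^{i/2}R_i$ have the same singular values, and $A_i=WB_i^{-1}$. Therefore
\[
\norm{A_i}\norm{B_{i-1}}~\leq~C\norm{R_i^{-1}}\norm{R_{i-1}}~\leq~e^{Cn^2\zeta}~.
\]
Finally, $a\geq1/(4v)$ and $D\geq L^5$ give $\zeta=\Ocal(n^2L^{3/2}\sqrt D)$, which proves the theorem.

\end{document}
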